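# Integral maximum multiflows for two-sided terminal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai proved that the μ-weighted maximum multiflow problem has a 1/12-integral optimum in every Eulerian graph when the tight span of μ has dimension at most 2. We replace 1/12 by 1 for every weight, metric or not, that has an orientable *two-sided* realization. Two-sidedness is a sign condition on the folders and terminal regions of the realization. We prove that it is necessary in two settings: when terminals may be duplicated, and when the realization is spanned by its point terminals. We also show that deciding whether a weight has fractionality at most 2 is coNP-hard, even for values 0, 1, 2 and dimension at most 2. For weights without such a realization we do not lower the upper bound.

## 1 Introduction

Let $G$ be an undirected graph with integer capacities and terminal set $S$, and let $\mu:\binom S2\to\mathbf Z_+$ be a weight. A *multiflow* assigns nonnegative values $\lambda(P)$ to paths between distinct terminals, within the capacities. The problem *μ-MFP* is to maximize $\sum_P\mu(s_P,t_P)\lambda(P)$, where $s_P,t_P$ are the ends of $P$. The *fractionality* $\mathrm{frac}(\mu)$ is the least $k$ for which every graph has a $1/k$-integral optimum. A graph is *Eulerian* if all its nodes, terminals included, have even degree. We call μ *Eulerian-integral* if every Eulerian graph has an integral optimum. This implies $\mathrm{frac}(\mu)\le2$.

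Karzanov [8] asked which 0-1 weights have finite fractionality. Hirai answered this for all weights in terms of the tight span $T_\mu$. The fractionality is infinite if $\dim T_\mu\ge3$ [4], and otherwise the following holds.

**Theorem 1.1** ([6, Theorem 1.5]). *If $\dim T_\mu\le2$, then every Eulerian graph has a $1/12$-integral optimum.*

The conjectured uniform constant is $1/2$. According to [13], Li and Liu have recently proved Karzanov's half-integrality conjecture, which gives quarter-integral routings for demand graphs of matching number at most two.

A uniform bound does not say when the constant is 1. Integrality theorems were obtained by Karzanov and Lomonosov [11] and by Karzanov and Manoussakis [12]. Building on Karzanov's notion of sparseness [10], Hirai extended them to locally sparse realizations and their summands [6, Theorems 6.3 and 6.4]. These are the closest earlier results, and they give sufficient conditions only.

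The inequality $\dim T_\mu\le2$ means that μ has a *realization*: a complex $\mathcal K$ glued from folders, with regions $R_s$ such that $\mu(s,t)=d(R_s,R_t)$. A *co-orientation* declares, for any two folders with a common leg, which one is higher. The choices on opposite legs must agree whenever four folders surround a vertex. The boundary of a region imposes further constraints, called *mirrors*.

A realization is *two-sided* if, for every choice of at most one mirror per terminal, some co-orientation obeys the chosen mirrors. It is *strongly two-sided* if one co-orientation obeys all mirrors. Section 2.3 gives the precise definitions. Our main result is the following.

**Theorem 1.2.** *Every weight with an orientable two-sided realization is Eulerian-integral.*

A *duplication* of μ replaces each terminal by several copies of mutual weight zero. For nonmetric weights this is a more general problem, as [6, Section 6.2] points out for two commodities. For it, our condition is exact.

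**Theorem 1.3.** *Let $\dim T_\mu\le2$, and let $\mathcal K$ be an orientable realization obtained by subdividing $T_\mu$. The following are equivalent.*

1. *The realization is strongly two-sided.*
2. *Every duplication of μ is Eulerian-integral.*
3. *Every duplication of μ has fractionality at most 2.*

*If they fail, some duplication has fractionality divisible by 4.*

The hypotheses of [6, Theorems 6.3 and 6.4] survive duplication. So, for Eulerian graphs, Theorem 1.2 covers all the weights of those theorems.

A *point terminal* is one whose region is a single vertex. A realization is *spanned* if, at every vertex, each incident folder is the direction (gate) of some point terminal. This holds for the tight span of a metric, but it also allows any number of larger regions.

**Theorem 1.4.** *A weight with an orientable spanned realization is Eulerian-integral if and only if that realization is two-sided.*

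The choice of one mirror per terminal is a feature of nonmetric weights, and it makes recognition hard.

**Theorem 1.5.** *For weights with values in $\{0,1,2\}$ and $\dim T_\mu\le2$, it is coNP-hard to decide whether μ is Eulerian-integral, and coNP-hard to decide whether $\mathrm{frac}(\mu)\le2$.*

We do not claim the converse of Theorem 1.2 outside the settings of Theorems 1.3 and 1.4.

We use the folder complexes of Karzanov [9] and Chepoi [1], Hirai's duality [5], and the splitting-off and parity method of [6]. The new tools are a join operation on optimal potentials and a replacement of regions by point terminals. The join extends the join of a modular semilattice [7]. It resolves conflicts by a tournament, in the spirit of [2].

**Organization.** Section 2 recalls the duality and defines two-sidedness. Section 3 reduces Theorem 1.2 to point terminals and introduces the join. Section 4 completes the proof. Section 5 proves Theorems 1.3 and 1.4, and Section 6 proves Theorem 1.5.

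**Notation.** Graphs have *nodes* and complexes have *vertices*. Integer capacities are represented by parallel unit edges. A *trail* is a walk without repeated edges.

## 2 Basics on folder complexes and duality

### 2.1 Links and gates

We follow [6, Section 2]. A *folder* is a square, or a union of isosceles right triangles with a common hypotenuse. Edges other than hypotenuses are *legs*. An *F-complex* $\mathcal K$ is a simply connected complex glued from folders and legs, with no corner of a 3-cube. It carries the $l_1$-metric $d$. It is *orientable* if its legs can be directed so that each folder runs from one corner to the opposite one, along its hypotenuse if it has one. The 2-subdivision $\mathcal K^2$ is always orientable, and its graph of legs is bipartite. We scale lengths so that the legs of $\mathcal K^2$ have length 1.

Regions are *normal sets*: connected, locally convex subcomplexes whose boundary contains no leg. Single vertices are normal.

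For a vertex $p$ of $\mathcal K$, the *link* $L_p$ consists of an element $0$, the legs at $p$ (*points*), and the folders at $p$ (*lines*), ordered by inclusion. Their ranks $|u|$ are $0,1,2$. We identify these elements with vertices of $\mathcal K^2$, namely $p$, the midpoints of the legs and the centers of the folders.

Two lines share at most one point, and no three lines form a triangle [6, (2.5)]. Elements $a,b$ *meet* if $a\wedge b\ne0$, and are *disjoint* otherwise. A *transversal* of two disjoint elements is a line meeting both. We use the following consequences freely:

- pairwise meeting lines have a common point;
- pairwise collinear points lie on one line;
- through a point off a line, at most one line meets that line.

Put
$$\langle a,u\rangle=|u|-2|a\wedge u|.$$
If $a,b$ are disjoint, then $\langle a,u\rangle+\langle b,u\rangle\ge0$ for all $u$. On pairs of lines the bracket is symmetric.

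The next lemma restates [6, Lemmas 4.1, 4.2 and (4.1)] and the axioms of normal sets. Here $M,N$ are normal sets of $\mathcal K$ or vertices of $\mathcal K^2$.

**Lemma 2.1.** *If $p\notin M$, then $M$ has a unique* gate *$a\ne0$ in $L_p$, satisfying*
$$d(M,u)=d(M,p)+\langle a,u\rangle\qquad(u\in L_p).$$
*The gate of $\{p\}$ is $0$. Moreover:*

1. *$d(M,N)=d(M,p)+d(p,N)$ if and only if the gates of $M,N$ are disjoint.*
2. *Let $R\ni p$ be normal in $\mathcal K$ and $p\notin M$. Then $d(M,R)=d(M,p)$ if and only if the gate of $M$ is not in $R$.*
3. *For such $R$, every line through a point of $R$ is in $R$. A point outside $R$ lies on at most one line of $R$, and that line has a hypotenuse at $p$.*

Thus $L_p$ is gated, hence convex, among the vertices of $\mathcal K^2$. For a leg $r=pp'$, the set $Y=L_p\cap L_{p'}$ consists of $r$ and the lines through it. The gate in $L_p$ of an element of $L_{p'}$ lies on a shortest path to $r$, and so belongs to $Y$. Hence:

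(2.1) Any $u\in L_p$ and $u'\in L_{p'}$ are joined by a shortest path through $Y$.

### 2.2 Potentials and moves

A *potential* ρ maps nodes to vertices, and each terminal into its region. It gives each edge a length. If ρ takes values in the vertices of $\mathcal K$, a *move* is a potential σ in $\mathcal K^2$ with $\sigma(x)\in L_{\rho(x)}$ for all $x$. Its *cost* is its total edge length minus that of ρ.

**Lemma 2.2** ([6, Theorem 2.3, Lemma 2.4, Theorem 2.5]).

1. *In an orientable realization, the optimum of μ-MFP equals the least total length of a potential.*
2. *A multiflow and a potential are both optimal if and only if all edges of positive length are saturated and every path used is* shortest*, that is, its length is the distance between the regions of its ends.*
3. *A potential on the vertices of $\mathcal K$ is optimal in $\mathcal K^2$ if and only if no move has negative cost.*

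A *stub* is a unit edge to a terminal of degree one whose region is a vertex of $\mathcal K^2$. We do not count this terminal as a node. The gate of that vertex in the link under discussion is the *label* of the stub. Other edges are *inner*. By bipartiteness, all costs are even when all nodes have even degree.

### 2.3 Co-orientations and mirrors

A *hinge* is an ordered pair of distinct folders with a common leg. A *quadrangle* $(a,b,a',b')$ in a link consists of two disjoint lines $a,a'$ and two distinct transversals $b,b'$. A *co-orientation* is a function ε from hinges to $\{+1,-1\}$ such that
$$\varepsilon(a,b)=-\varepsilon(b,a),\qquad \varepsilon(a,b)=\varepsilon(b',a')\ \text{ for every quadrangle }(a,b,a',b').$$
We say that $a$ is *higher* than $b$ if $\varepsilon(a,b)=1$. Note that $-\varepsilon$ is also a co-orientation.

A *mirror* of a terminal $s$ is a vertex $p\in R_s$ together with a line $t\in L_p$ not in $R_s$. Its *reflecting lines* are the lines of $L_p\cap R_s$ that meet $t$. They are pairwise disjoint by Lemma 2.1(3). A co-orientation *obeys* the mirror if
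$$\varepsilon(m,t)=\varepsilon(t,m')\quad\text{for all distinct reflecting lines }m,m'.$$
A mirror with three reflecting lines cannot be obeyed.

**Lemma 2.3.** *If $\mathcal K$ is orientable and has a co-orientation, then $\mathcal K^2$ has a co-orientation.*

*Proof.* Hinges on halves of old legs inherit their signs. A new leg joins the center of a folder to the midpoint of an old leg. Declare the side containing the tail of that old leg to be higher. The quadrangle rule is immediate at old vertices and at midpoints of legs. At the center of a folder, it says that opposite legs of each 4-cycle in the folder are directed in parallel, which holds by orientability. □

The *star* of a triangle-free system of points and lines is the F-complex with one central vertex, a leg for each point, and a folder with a hypotenuse at the center for each line. It is orientable, and all its quadrangles are at the center.

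## 3 Proof outline: point terminals and the join

We derive Theorem 1.2 from the following statement, proved in Section 4.

**Theorem 3.1.** *Let $\mathcal K$ have a co-orientation. Let $G$ have only even nodes, and no terminals other than the ends of stubs. If an optimal potential places all nodes at vertices of $\mathcal K$, then $G$ has an integral optimum.*

### 3.1 Proof of Theorem 1.2 from Theorem 3.1

Take an Eulerian graph and an optimal potential ρ in $\mathcal K$. We replace the terminals by stubs one at a time, enlarging $\mathcal K$ and keeping ρ optimal.

Let $s$ be a terminal and $p=\rho(s)$. Make $s$ an ordinary node, and let $g$ be the cost function of the resulting network. If $g\ge0$, there is nothing more to do. Otherwise put
$$k=\max_{\sigma(s)\ne0}\frac{-g(\sigma)}{|\sigma(s)|},$$
and let $t$ be the value at $s$ of a maximizing move. Costs are even, so $k$ is a positive integer. Also $t\notin R_s$.

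Let $\mathcal M$ be the set of lines of $L_p\cap R_s$ meeting $t$. Then $|\mathcal M|\le2$. If $t$ is a point, this follows from Lemma 2.1(3). If $t$ is an original line, it follows from two-sidedness. Finally, the lines added below meet at most two lines each.

Add two disjoint squares $l,l'$ at $p$, each meeting exactly the lines of $\mathcal M$, at new points. To do this, add two triangles on the hypotenuse of each $m\in\mathcal M$, and glue the squares to their legs, using fresh legs where needed. The result is an F-complex that retracts onto the old one. Old distances, regions and gates are unchanged. Attach to $s$ exactly $\lceil k/2\rceil$ stubs at $l$ and as many at $l'$.

*The potential stays optimal.* Let σ be a move with $u=\sigma(s)$. The new stubs add $\lceil k/2\rceil(\langle l,u\rangle+\langle l',u\rangle)\ge0$ to $g(\sigma)$.

If $u$ meets neither $l$ nor $l'$, this term is at least $k|u|$. Moreover $g(\sigma)\ge-k|u|$. Indeed, by the choice of $k$, the potential is optimal in the old complex after adding $k$ stubs located at $p$. The multiflow certifying this remains valid in the new complex.

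Otherwise, take an optimal multiflow from before this step. Its paths of positive length ending at $s$ have other ends with gates $\alpha\notin R_s$. Each such gate satisfies $\langle\alpha,u\rangle\ge0$. So no path gets shorter, and $g(\sigma)\ge0$.

*Integral optima transfer back.* Take an integral optimum of the new network. Delete the new stubs and discard paths of length zero. At most $k+1$ paths end at $s$. Let $\alpha_1,\alpha_2,\dots$ be the gates of their other ends. The maximizing move gives
$$\sum_i\langle\alpha_i,t\rangle\le-k|t|.$$
Each term is at least $-|t|$, and equals $|t|$ if $\alpha_i\wedge t=0$. So every $\alpha_i$ meets $t$. If $\alpha_i$ were in $R_s$, it would belong to $\mathcal M$ and meet both $l$ and $l'$, so its path would not have been shortest. By Lemmas 2.1(2) and 2.2(2), we have an integral optimum of the previous network.

*The final complex has a co-orientation.* We have used at most one mirror of each terminal. Take ε on the original complex obeying these mirrors, and extend it in the order of construction.

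If $|\mathcal M|\le1$, no quadrangle is created and the new signs are arbitrary. If $\mathcal M=\{m,m'\}$, give $(m,l)$ and $(l,m')$ the common value $\varepsilon(m,t)=\varepsilon(t,m')$, and do the same for $l'$. Every earlier transversal $n\neq t$ of $m,m'$ also has this value on $(m,n)$ and $(n,m')$, by the quadrangle it forms with $t$. So all new quadrangles satisfy the rule. The mirror rule also holds if $l$ or $l'$ later plays the role of $t$.

Theorem 3.1 now applies. □

### 3.2 The join

Until the end of Section 4, fix a co-orientation ε. We assume that every line has at least two points. This is achieved by adding a second triangle to each one-triangle folder, which creates no hinge.

Work in one link. A point $q$ *agrees* with $u$ if they have a common upper bound. If they do not, a *hinge from $q$ to $u$* is a hinge $(a,b)$ with $q\le a$ and $u\le b$. Two different hinges between the same noncollinear points form a quadrangle. Hence:

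(3.1) All hinges from a point to a noncollinear point have the same sign.

Say that $q$ *survives* $u$ if it agrees with $u$ or there is a positive hinge from $q$ to $u$. Given $u,u'$, *select* the points of $u$ that survive $u'$ and the points of $u'$ that survive $u$. By (3.1), the selected points are pairwise collinear. Define $u\vee u'$ as their least upper bound.

This is the usual join if $u,u'$ have a common upper bound. For two meeting lines it is the higher line.

For disjoint $\alpha,\beta$, put
$$I(\alpha,\beta)=\{u:\langle\alpha,u\rangle+\langle\beta,u\rangle=0\}.$$
This set consists of the elements below α, the elements below β, and the transversals. It is closed under $\wedge$. For $u,v$ in it, write $u\preceq v$ if $u\wedge\alpha\le v$ and $v\wedge\beta\le u$. From $d(u,v)=|u|+|v|-2|u\wedge v|$ we get
$$u\preceq v\iff d(u,v)=\langle\alpha,u\rangle-\langle\alpha,v\rangle.\tag{3.2}$$

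**Lemma 3.2.** *The set $I(\alpha,\beta)$ is closed under $\vee$. Both $\wedge$ and $\vee$ are monotone for $\preceq$.*

*Proof.* Monotonicity of $\wedge$ is clear. We prove two facts about elements of $I(\alpha,\beta)$.

(a) *If a point $q\le\alpha$ survives $u'$ and $u'\preceq v'$, then $q$ survives $v'$.*

Assume that $u'\ne v'$ and that $q$ does not agree with $v'$. If $v'\le\beta$, then $v'\le u'\le\beta$, and the same hinge works. Otherwise $v'$ is a transversal missing $q$. The point $q'=v'\wedge\beta$ is not collinear with $q$, and $q'\le u'$. So there is a positive hinge from $q$ to $q'$. By (3.1), the hinge $(\alpha,v')$ is positive too.

(b) *If a selected point $q\le u$ lies on neither α nor β, then $u\wedge\alpha$ and $u\wedge\beta$ are selected.*

Here $u$ is a transversal. By symmetry, consider $q_1=u\wedge\alpha$, and assume it does not agree with $u'$. Then $u'$ meets β, and $q$ does not agree with $u'$ either. Let $(a,b)$ be a positive hinge from $q$ to $u'$.

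- If $u'\le\beta$, then $(u,\beta)$ is positive by (3.1).
- If $u'$ is a transversal meeting $u$, then $(a,b)=(u,u')$.
- If $u'$ is a transversal disjoint from $u$, then $a,\alpha,\beta$ are transversals of $u,u'$. So $\varepsilon(\alpha,u')=\varepsilon(u,\beta)=\varepsilon(a,u')=1$.

In each case $q_1$ survives $u'$.

By (b), $u\vee u'$ lies in $I(\alpha,\beta)$, and its meet with α is the join of the selected points on α. The same holds for β. Monotonicity now follows from (a) and its counterpart for β. □

In a quadrangle exactly one line is higher than both its neighbors. We call it the *top*. Replacing ε by $-\varepsilon$ makes the opposite line the top.

**Lemma 3.3.** *Let $z$ be the top of $(a,b,a',b')$. Then $a\vee a'=z$, and $z\vee u=z$ for all $u\in I(b,b')$. If $a,a'$ have a third transversal, then $z\in\{a,a'\}$.*

*Proof.* The two corners on $z$ have positive hinges to the opposite corners, so they are selected in $a\vee a'$. Such a corner on $b$ survives $b'$, and hence survives all of $I(b,b')$ by (a). The same holds with $b,b'$ exchanged. Finally, a third transversal $b''$ gives $\varepsilon(a,b)=\varepsilon(b'',a')=\varepsilon(a,b')$. □

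### 3.3 Exact moves

Consider a network with stubs and a potential ρ, in which some nodes of degree one are called *ports*. A *routing* is a partition of the edges into closed trails of length zero and shortest trails whose ends are stubs or ports. If all nodes are even and ρ is optimal, a routing exists if and only if an integral optimum exists.

Suppose a routing joins each port $j$ to a stub, whose label at $\rho(j)$ is $\alpha_j$. Summing over trails gives
$$\operatorname{cost}(\sigma)\ge\sum_j\langle\alpha_j,\sigma(j)\rangle.\tag{3.3}$$
We call σ *exact* for the routing if equality holds.

**Lemma 3.4.** *Suppose that every inner edge has length zero or joins the ends of a leg. Let $\sigma,\sigma'$ be exact. Suppose that for each port $j$, both $\sigma(j)$ and $\sigma'(j)$ lie in one set $I(\alpha_j,\beta_j)$. Then $\sigma\wedge\sigma'$ and $\sigma\vee\sigma'$ are exact.*

*Proof.* Attach a stub at $\beta_j$ to port $j$. For moves with port values in the given sets, exactness means that every trail keeps its length. On a closed trail both moves are constant, and so are their meet and join.

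Consider an open trail. On each inner edge of positive length, insert a marker, and extend both moves to it with values in $Y$, using (2.1). Meets and joins in $Y$ are the same in the two adjacent links. Consecutive nodes now have values in a common link. Let $\alpha,\beta$ be the gates there of the two ends of the trail. By (3.2), the trail stays shortest exactly when all such consecutive values lie in $I(\alpha,\beta)$ and are ordered by $\preceq$. Lemma 3.2 preserves this condition. □

## 4 Analysis of a minimal counterexample

Suppose Theorem 3.1 fails. By the degree reduction of [6, Section 3.3], there is a counterexample in which all nodes have degree four. Choose such a counterexample $G$, over all complexes, with the fewest inner edges. We may take it connected, and it has no loop.

Nodes of degree two may be inserted and suppressed freely. Call a network with degrees two and four *smaller* if it has fewer inner edges after suppression. By minimality, Lemma 2.2 and parity:

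(4.1) A smaller network without a routing has a move of cost at most $-2$.

The network $G$ has an inner edge, because a graph on four stubs with a fractional perfect matching has a perfect matching. So (4.1) applies to each of the three ways of splitting a node into two nodes of degree two.

### 4.1 An inner edge of positive length

Suppose $G$ has such an edge, with an end $x$ at $p$. Subdivide all inner edges so that Lemma 3.4 applies. Let $e=xx'$ be the first piece of this edge, running along the leg $r=pp'$. Let $Y=L_p\cap L_{p'}$, and let $D$ be the total length of $G$.

For $u,v\in Y$, form the smaller network $G(u,v)$ by replacing $e$ with a stub from $x$ to $u$ and a stub from $x'$ to $v$. The potential is optimal for $G(r,r)$, so this network has a routing. We call its routings *states*. Every routing of $G(u,v)$ is a state.

In a state the two new stubs lie on different trails. Joining these trails through $e$ cannot give a shortest trail, since $G$ has no routing. By Lemma 2.1, the end beyond $x'$ therefore has as its label at $p$ a line $k\ge r$. The label of the other end meets $k$ and misses $r$. Call $k$ the *color* of the state.

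Put $\chi(k)=-1$, $\chi(r)=0$, and $\chi=1$ elsewhere on $Y$. The state shows that every move of $G(u,v)$ has total length at least
$$D+\chi(u)+\chi(v).\tag{4.2}$$
It is a routing of $G(u,v)$ only if $u,v\ne k$.

**At most two colors.** Let $k$ be a color, and let $k'$ be the other one, or $k'=r$ if there is none. Neither $G(k,k')$ nor $G(k',k)$ has a routing. By (4.1), each has a move of total length at most $D+|k'|-2$. This is the bound (4.2) for a state of color $k$.

Regard the ends of the two new stubs as ports at $p$ and $p'$. The two moves are then exact, and Lemma 3.4 applies with $\beta_j=k'$. Choose the sign of ε so that $k\vee k'=k$. The join gives $G(k,k)$ total length $D-2$, and hence gives $G$ length at most $D-2$. This contradicts optimality.

**At least three colors.** Let $e_1,e_2,e_3$ be the other edges at $x$. Split $x$ so that $e$ is paired with $e_j$, and take a move of cost at most $-2$. By (2.1), we may assume that the node between $e$ and $e_j$ has a value $n_j\in Y$. Let $v_j$ be the value of the other new node.

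By the argument for (4.2), a state pairing $e$ with $e_j$ has color $n_j$. So the colors are exactly $n_1,n_2,n_3$, and the color of a state determines its pairing at $x$.

Let $\{i,j,k\}=\{1,2,3\}$. Fix a state of color $n_k$ and cut its trails at $x$. No piece returns to $x$, since reversing or splicing in such a piece would change the pairing and keep the color. Let $T_k$ be the label reached through $e_k$, and $\alpha_{kj}$ the label reached through $e_j$. Then $T_k$ meets $n_k$ and misses $r$, and $\alpha_{ki}\wedge\alpha_{kj}=0$.

We have $\alpha_{kj}\ne n_j$ and $\alpha_{ki}\ne T_k$. In either case of equality, pairing $e$ with $e_i$ and $e_k$ with $e_j$ would give another state of color $n_k$.

For the $j$th move, (3.3) reads
$$\langle\alpha_{kj},n_j\rangle+\langle T_k,v_j\rangle+\langle\alpha_{ki},v_j\rangle\le-2.$$
It follows that $\alpha_{kj}$ meets $n_j$, that $\alpha_{ki}$ meets $T_k$, and that
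$$v_j\in\{T_k,\ \alpha_{ki},\ T_k\wedge\alpha_{ki}\}.\tag{4.3}$$

Also $\alpha_{ki}\ne\alpha_{ik}$. A common value would meet $n_i$ and $n_k$, and so contain $r$. Since it meets $T_k$, it would be $n_k$, which is excluded.

Compare (4.3) with the same statement for $i,k$ exchanged. Either $T_k\wedge\alpha_{ki}=T_i\wedge\alpha_{ik}$, or $v_j=T_k=\alpha_{ik}$, or $v_j=T_i=\alpha_{ki}$. So $T_1,T_2,T_3$ are distinct, pairwise meeting lines, with a common point $q$. Moreover, at least one of $\alpha_{ik},\alpha_{ki}$ contains $q$, and both do in the first alternative.

In each state, at most one of the two labels α contains $q$. Counting shows that the first alternative never occurs. After renumbering,
$$v_j=\alpha_{ik}=T_k,\qquad\alpha_{ji}=T_i,\qquad q\not\le\alpha_{jk}.$$
The label $\alpha_{jk}$ meets $T_j$ away from $q$, so it is disjoint from $T_k$. Hence $\langle\alpha_{jk},v_j\rangle+\langle\alpha_{ji},v_j\rangle=2$. But (3.3), for the $j$th move and the state of color $n_j$, says that this sum is at most zero. This is a contradiction.

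### 4.2 All nodes at one vertex

Now all inner edges have length zero, so only one link matters. Replace $\mathcal K$ by its star.

We may assume that every label is a line. Replace a point label by a new line through that point, meeting no line elsewhere. Optimal multiflows stay optimal. Replace a label $0$ by a new isolated line. The total length of a move then splits into its old part and its part inside the new line. The latter is at least 2, because a trail joins this stub to another stub. So the potential stays optimal. These changes create no quadrangle and no routing.

We next show:

(4.4) Every nonzero move has cost at least 2.

A nonconstant move of cost zero is an optimal potential in $\mathcal K^2$ with an inner edge of positive length. Lemma 2.3 and Section 4.1 exclude this.

Suppose a constant move $u\ne0$ has cost zero. In the link of $u$ in $\mathcal K^2$, the lines with more than two points are pairwise disjoint. Build the star of this link, using squares for the two-point lines, and place each stub at the vertex in the direction of its gate. No two folders with hypotenuses share a leg. For such a star with point terminals, an integral optimum exists whenever all nonterminal degrees are even [6, Theorem 6.3 and the list following it]. By Lemma 2.2(2), it is optimal for $G$ too. This proves (4.4).

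**There is no bridge.** Suppose an inner edge separates $G$ into $N_1,N_2$, and give each side a port in its place. For $|u|\le1$ we have $\langle u,v\rangle\ge|v|-2$. So by (4.4), the potential is optimal for $N_i$ with its port replaced by a stub at $u$.

Let $\mathcal A_i$ be the set of labels that routings of $N_i$ join to its port. By minimality, $\mathcal A_i$ is nonempty and has no common point. So it contains two disjoint lines. Every line of $\mathcal A_1$ meets every line of $\mathcal A_2$, since $G$ has no routing.

We obtain a quadrangle $(a,b,a',b')$ with $a,a'\in\mathcal A_1$ and $b,b'\in\mathcal A_2$. By symmetry let $a$ be its top. With a stub at $b$ or $b'$, the network $N_1$ has no routing. By (4.1), $N_1$ has moves of cost at most zero with port values $b$ and $b'$. Both are exact for a routing with label $a$, and $b,b'\in I(a,a')$. Their join has port value $a$ and cost $-2$. Extending it by zero gives a nonzero move of $G$ of cost at most zero, contrary to (4.4).

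**Choice of a node.** An end block of the inner graph contains a node $y$ that has a stub and is not a cut node. Otherwise no path would use that block, and we could delete its edges. The node $y$ has two or three inner edges $e_j$.

Delete $y$ and its stubs, and let each $e_j$ end at a port $j$. The resulting network $N$ is connected. Let $h(u_1,u_2,\dots)$ be the least cost of a move of $N$ with these port values.

By (4.4), the potential stays optimal after each of the following changes. Each therefore provides a multiflow satisfying Lemma 2.2(2).

- **(A)** Add at $y$ one stub with any label, or two stubs with a point label.
- **(B)** Subdivide $e_3$ and add two stubs with a point label $q$ at the new node, which we regard as port 3.
- **(C)** Decrease all inner capacities slightly.

Cut such a multiflow at the ports. Let $\lambda_j(u)$ be the weighted sum of $\langle b,u\rangle$ over the pieces joining port $j$ to a stub of $N$, where $b$ is the label of that stub. Let $\nu_{ij}$ be the amount of flow in $N$ between ports $i,j$. Then
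$$h(u_1,u_2,\dots)\ge\sum_j\lambda_j(u_j)+\sum_{i<j}\nu_{ij}\,d(u_i,u_j).\tag{4.5}$$
For (C), the inequality is strict unless all $u_j$ are equal, since $N$ is connected and its inner edges are unsaturated.

For (A) and (C), paths are simple, so $\nu=0$. The two ends of each path through $y$ are disjoint, so
$$\sum_j\lambda_j(u)+\sum_{b\text{ a stub at }y}\langle b,u\rangle\ge0.\tag{4.6}$$
For (B), port 3 carries one unit, whose pieces lead to other ports or to lines missing $q$.

**The node $y$ has only one stub.** Suppose it has two, with labels $l,a$. They are disjoint by (4.4). Two of the splittings at $y$ give $h(l,a)\le2$, and $h(t,t)\le-2$ for some $t$. Extend the latter move by placing $y$ at $t$. Then (4.4) shows that $t$ is a line disjoint from $l$ and $a$. With (C) we get the contradiction
$$0\ge h(l,a)+h(t,t)>\lambda_1(l)+\lambda_1(t)+\lambda_2(a)+\lambda_2(t)\ge0.$$

### 4.3 A node with one stub

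Let $l$ be the label of the stub at $y$. The three splittings give elements $w_j$ such that $h(A_j)\le0$, where
$$A_1=(l,w_1,w_1),\qquad A_2=(w_2,l,w_2),\qquad A_3=(w_3,w_3,l).$$
We also write $A_j$ for a minimizing move with these port values. Placing $y$ at $l$ and using (4.4) gives $d(l,w_j)\ge2$.

Call a line disjoint from $l$ *far*. Thus $w_j$ is $0$, a point off $l$, another line meeting $l$, or far. Claims 1–3 hold for every choice of the $w_j$.

**Claim 1.** *If $w_1=0$, then $w_2,w_3$ are far.*

Use (A) with a second stub $l$. We have $\lambda_1(l)\le0$ and $\sum_j\lambda_j(l)\ge4$. So ports 2 and 3 each carry one unit of far labels, $\lambda_1(l)=0$, and equality holds in (4.6) for $u=l$. Hence port 1 carries only the label $l$ and far labels, in equal amounts. Thus $\lambda_1(w_2)\ge0$. Now $h(A_2)\le0$ gives $\lambda_3(w_2)\le-2$, so $w_2$ is far. The same argument applies to $w_3$.

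**Claim 2.** *If $w_1,w_2$ are far, then $w_1=w_2$.*

Add (4.5) for $A_1$ and $A_2$. Ports 1 and 2 contribute nonnegative amounts. If $w_1,w_2$ are disjoint, so does port 3, and (C) gives a contradiction. If they meet in exactly a point $q$, use (B). Then port 3 contributes at least 2, again a contradiction.

**Claim 3.** *Some $w_j$ is far.*

Suppose not. By Claim 1, no $w_j$ is zero. We first show that no line $t$ meeting $l$ contains two of the $w_j$. Suppose $w_1,w_2\le t$, put $r=t\wedge l$, and add (4.5) for $A_1,A_2$.

- If $w_1,w_2$ are not the same point, use (A) with two stubs $r$. Each port carries one unit of labels missing $r$. Ports 1 and 2 contribute at least 1 each, and port 3 at least $-1$.
- If $w_1=w_2$ is a point $q$, use (B). Port 3 contributes at least 2. A label $b$ at port 1 or 2 contributes $\langle b,l\rangle+\langle b,q\rangle\ge\langle b,r\rangle$. These two ports cannot both be saturated by labels containing $r$, since three units would then leave $y$ through $e_3$. So together they contribute more than $-2$.

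Both cases contradict $h(A_1)+h(A_2)\le0$.

Put $r_k=w_k\wedge l$. For every line $b$ and all $i\ne k$,
$$\langle b,l\rangle+\langle b,w_i\rangle+\langle b,w_k\rangle\ge\langle b,r_i\rangle+\langle b,r_k\rangle.$$
Indeed, $\langle b,w_k\rangle-\langle b,r_k\rangle=\pm1$, which settles far $b$. The difference is $+1$ for $b=l$. For another line $b$ meeting $l$, it is $-1$ only if $w_k\le b$, which happens for at most one index.

With (C) and (4.6) we now get
$$0\ge\sum_jh(A_j)>\sum_k\sum_{j\ne k}\lambda_j(r_k)\ge0.$$
For the last step, if $r_k$ is a point, then $\sum_j\lambda_j(r_k)\ge1$ and $\lambda_k(r_k)\le1$. This proves the claim.

From now on choose each $w_j$ not far whenever possible. If $w_j$ is far, no routing of $N$ joins port $j$ to another port, since this would give $h(A_j)\ge4-2$. In the two remaining cases we find an exact move with three equal port values. Placing $y$ at that value will give a move of $G$ of negative cost.

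**Case I: $w_1=w_2=a$ is far.** Adding (4.5) for $A_1,A_2$ gives $\lambda_3(a)\le0$ for every multiflow considered above.

Identify ports 1 and 2, and replace port 3 by a stub at $0$. We claim that this smaller network has a routing. Otherwise $h(w,w,0)\le-2$ for some $w$. Placing $y$ at $w$ shows by (4.4) that $w$ is far. Since $h(w,w,l)\le0$, Claim 2 gives $w=a$. Then $\sum_j\lambda_j(a)\le-2$. This contradicts (4.6) for (A) with an added stub $a$.

So $N$ has a routing with labels $c_1,c_2,c_3$, where $c_1,c_2$ are disjoint. The line $c_3$ meets $l$, since $G$ has no routing. Adding (3.3) for $A_1,A_2$ gives
$$(\langle c_1,l\rangle+\langle c_1,a\rangle)+(\langle c_2,l\rangle+\langle c_2,a\rangle)+2\langle c_3,a\rangle\le0.$$
All three terms are nonnegative, so they vanish and both moves are exact. This gives $\langle c_1,l\rangle=\langle c_2,l\rangle$. As $c_1\ne c_2$, all three $c_j$ are transversals of $l,a$. Then (3.3) shows that $A_3$ is exact and $w_3\in I(c_1,c_2)$.

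Let $z$ be the top of $(l,c_1,a,c_2)$. If $z\in\{l,a\}$, choose the sign of ε so that $z=l$. Otherwise $c_3\in\{c_1,c_2\}$ by Lemma 3.3, and we choose the sign so that $z=c_3$.

Apply Lemma 3.4 with $\beta_1=c_2$, $\beta_2=c_1$ and $\beta_3\in\{c_1,c_2\}\setminus\{c_3\}$. By Lemma 3.3, the exact move $(A_1\vee A_2)\vee A_3$ has port values $(z,z,z)$. With $y$ at $z$, the cost in $G$ is $\langle l,z\rangle+\sum_j\langle c_j,z\rangle=-2$, a contradiction.

**Case II: only $w_3=a$ is far.** Here $w_1,w_2\ne0$, and by our choice
$$h(u,u,l)>0\qquad(|u|\le1).\tag{4.7}$$
Call a routing of $N$ *good* if its label at port 3 is far. Good routings exist by (4.1) and (4.7) with $u=0$. They do not join ports 1 and 2, since $G$ has no routing. By (3.3) for $A_3$, one of their first two labels is $a$, and the other meets $a$.

*For each point $q\le a$, some good routing has a label missing $q$ at port 1 or 2.* Otherwise (4.1) gives $h(q,0,l)\le1$ and $h(0,q,l)\le1$. These moves are exact for every good routing. Lemma 3.4 with $\beta=(0,0,l)$ then gives $h(q,q,l)\le0$, contrary to (4.7).

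So, by symmetry, there is a good routing $F$ with labels $(a,t_1,n)$ and $t_1\ne a$. The move $A_3$ is exact for $F$. For $A_1$, (3.3) gives $\langle t_1,w_1\rangle+\langle n,w_1\rangle\le-2$. Since $w_1$ is not far, $w_1\le t_1$, $w_1$ meets $n$, and $A_1$ is exact. Lemma 3.4 applies to $A_1,A_3$, with $\beta_1=\beta_3=l$ and $\beta_2$ a point of $a$ off $t_1$.

If $w_1$ were a point of $a$, then $A_1\wedge A_3$ would have port values $(0,w_1,0)$ and cost $-1$. Placing $y$ at $0$ would contradict (4.4). So $w_1\not\le a$, and $t_1$ is the unique line containing $w_1$ and meeting $a$. In particular, $t_1$ is the same for all good routings of this form.

Taking $q=t_1\wedge a$, we therefore obtain a good routing $(t_2,a,n')$ with $t_2$ disjoint from $t_1$. By symmetry, $w_2\le t_2$ and $w_2\not\le a$.

For $F$ and $A_2$, (3.3) reads
$$\langle t_1,l\rangle+(\langle a,w_2\rangle+\langle n,w_2\rangle)\le0.$$
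Both terms are nonnegative. So $A_2$ is exact, $t_1$ meets $l$, and $w_2$ meets $n$. Symmetrically, $t_2$ meets $l$. Thus $(l,t_1,a,t_2)$ is a quadrangle, and $n\ne l$ is a transversal of $t_1,t_2$.

If the top is $t_1$ or $t_2$, choose the sign so that it is $t_1$. Then $A_1\vee A_3$ has port values $(t_1,t_1,t_1)$. With $y$ at $t_1$, its cost in $G$ is $-2$.

Otherwise $n=a$ by Lemma 3.3. Then $w_1,w_2$ meet $a$, so $w_j=t_j$ for $j=1,2$. Choose the sign so that the top is $a$, and apply Lemma 3.4 with $\beta=(l,t_2,l)$. The move $(A_1\vee A_3)\vee A_2$ has port values $(a,a,a)$. With $y$ at $a$, its cost in $G$ is again $-2$.

Both alternatives contradict optimality. This proves Theorem 3.1, and hence Theorem 1.2. □

## 5 Obstructions to integrality

### 5.1 Rings

Fix a set of mirrors. Form a graph on the hinges with two kinds of *steps*:

- from $(a,b)$ to $(b',a')$, for a quadrangle $(a,b,a',b')$;
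- between $(m,t)$ and $(t,m')$, for a chosen mirror $t$ with distinct reflecting lines $m,m'$.

Each step takes place at a vertex of $\mathcal K$. If no co-orientation obeys the mirrors, there is a walk $H_0,H_1,\dots,H_k$ in which $H_k$ is the reverse of $H_0$. Call the first folder of each $H_i$ *positive* and the second *negative*.

We turn this walk into a graph with a potential, called a *ring*. Place a node $y_i$ at the midpoint of the leg of $H_i$, with $y_k=y_0$. For a quadrangle step, join $y_{i-1}$ to $y_i$. For a mirror step at $p$, join both to the terminal of that mirror, placed at $p$.

Call $y_i$ a *turn* if its two steps take place at the same end $p$ of its leg. Join each turn to two terminals whose gates at $p$ are the two folders of $H_i$. Place each of them at a point of its region nearest to $y_i$.

In each application these terminals will exist, and only point terminals will be used more than once. Paths can be cut at point terminals without loss, so we assume that they do not pass through them.

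**Lemma 5.1.** *The potential of a ring is optimal, and the ring has no integral optimum.*

*Proof.* A shortest path cannot use both ring edges at a turn, since it would pass through $p$ twice. We follow a path forward along the ring. Say that it has sign $\pm$ on reaching the vertex $p$ of a step if its starting region has as gate at $p$ the folder of that sign in the preceding hinge. Lemma 2.1 gives the following rules.

- At a quadrangle step, this gate meets the folder of the same sign in the next hinge and is disjoint from the other. If the next node is not a turn, the path stays shortest and keeps its sign. If it is a turn, the only shortest continuation is to the terminal of the opposite sign.
- At a mirror step, a path whose gate is the reflecting line cannot end at the terminal. It continues as in the first rule.
- At a mirror step, a path whose gate is $t$ must end at the terminal, and is shortest. A path starting at the terminal continues with that same sign, because the reflecting line of the next hinge lies in the region.

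So between consecutive turns there are two *strands*, one of each sign, and each mirror cuts exactly one of them. The pieces of the strands are precisely the shortest paths using these ring edges. Saturation forces a common value θ on the pieces of the positive strand, and $1-\theta$ on those of the negative strand.

Saturation of the terminal edges makes θ the same on both sides of a turn. Passing $y_0$ exchanges the signs, so $\theta=1-\theta$. This also holds if there is no turn. The value $\theta=1/2$ gives a multiflow satisfying Lemma 2.2(2). So the potential is optimal, and every optimum has $\theta=1/2$. □

### 5.2 Proof of Theorem 1.4

Sufficiency is Theorem 1.2. For necessity, choose at most one mirror per terminal so that no co-orientation obeys them all.

Suppose a chosen mirror $t$ of $s$ at $p$ has three reflecting lines $m_1,m_2,m_3$. Place $s$ and a new node $x$ at $p$. Join $x$ to $s$ and to point terminals with gates $m_1,m_2,m_3$. Join $s$ to a point terminal with gate $t$. Send one unit along the last edge, and one half between each two of the terminals $m_i$. This is optimal by Lemma 2.2(2). In every optimum, the three terminals $m_i$ are saturated by paths among themselves. So no optimum is integral.

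Otherwise each chosen mirror gives at most one step, up to reversal. A shortest walk from a hinge to its reverse then uses each mirror at most once. Build its ring with point terminals at the turns, and apply Lemma 5.1.

In both graphs only point terminals can have odd degree. Pair them up by new edges. Each new edge is itself a shortest path, so the graph becomes Eulerian and still has no integral optimum. □

### 5.3 Proof of Theorem 1.3

Duplication changes neither the complex nor the mirror constraints. So (1) implies (2) by Theorem 1.2. Doubling capacities shows that (2) implies (3).

Suppose (1) fails. Then it also fails in $\mathcal K^2$, where corresponding hinges on the two halves of a leg are joined by a quadrangle step. Replace $\mathcal K$ by $\mathcal K^2$ and rescale. We may now choose the walk of Section 5.1 to begin and end with the same quadrangle step, traversed in opposite directions. Thus $y_0$ is a turn at a vertex $p$, and $H_0=(a,b)$ belongs to a quadrangle $(a,b,a',b')$ at $p$.

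In $T_\mu$, the metric is the $l_\infty$-metric and $d(v,R_s)=v(s)$ [4, 5]. The equations $v(s)=\max_t\{\mu(s,t)-v(t)\}$ defining $T_\mu$ imply
$$d(v,u)=\max_s\{v(s)-u(s)\}.$$
Taking $u$ to be the center of a folder at $v$, we see that every line is the gate of some terminal. So the ring can be built, using a fresh copy of a terminal each time.

Join $y_0$ to a second terminal with gate $a$, and to a new node $o$ at $p$. Join $o$ to a terminal with gate $a'$. Take two copies of this graph. Join their two nodes $o$ to one node $w$ at the point $a\wedge b'$, and join $w$ to terminals with gates $a$ and $b'$.

Consider a multiflow of shortest paths saturating all edges. Each pair of edges at $o$ carries $1/2$. The corresponding paths must join

- $a'$ to a terminal $a$ at $y_0$,
- $a'$ to the terminal $a$ at $w$,
- the terminal $b$ at $y_0$ to the terminal $b'$ at $w$.

The strands of the ring have values θ and $1-\theta$, as before. At $y_0$, both the first and the last positive strand use terminals with gate $a$. Saturation there reads
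$$2\theta+\tfrac12=2,\qquad 2(1-\theta)+\tfrac12=1.$$
So $\theta=3/4$. These values do saturate every edge. Hence the potential is optimal, and every optimum has $\theta=3/4$. A $1/k$-integral optimum therefore requires $4\mid k$. □

## 6 Weights with values 0, 1, 2

*Proof of Theorem 1.5.* We reduce from the following version of the forbidden-pairs problem of [3]. Given an undirected graph $Q$, two nodes, and disjoint pairs of edges, is there a path between the two nodes using at most one edge of each pair?

This problem is NP-hard by reduction from 3-SAT. Put the clauses in series, represent each by parallel paths for its literals, and give every two contradictory occurrences a private pair of edges.

Add an edge between the two nodes, called *twisted*. Subdivide every edge into seven, letting the middle one inherit its role as paired or twisted. All other edges are *ordinary*.

For each node $x$, take two meeting lines $a_x,b_x$. For an edge $xy$:

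- if it is ordinary, let $a_x$ meet $a_y$ and $b_x$ meet $b_y$;
- if it is twisted, let $a_x$ meet $b_y$ and $b_x$ meet $a_y$;
- if it is paired, identify $b_x$ with $a_y$.

Each meeting takes place at its own point. Through each point add one more *private* line, with no other point. This system has no triangles. Its quadrangles correspond exactly to the ordinary and twisted edges.

Take its star, with a point terminal at the far end of each hypotenuse. For each pair $\{xy,x'y'\}$, add a terminal whose region is the union of the hypotenuses of $a_x,b_y,a_{x'},b_{y'}$. These four lines are pairwise disjoint, so the region is normal. After division by 4, the resulting weight μ has values in $\{0,1,2\}$. It has a realization, so $\dim T_\mu\le2$.

Each added terminal has exactly two mirrors with more than one reflecting line, one for each edge of its pair. The mirror for $xy$ requires $\varepsilon(a_x,b_x)=\varepsilon(a_y,b_y)$. An ordinary edge imposes the same equation, and the twisted edge imposes the opposite one. The remaining hinges of each quadrangle occur in no other constraint. So the realization is two-sided exactly when the required path does not exist. In that case μ is Eulerian-integral by Theorem 1.2, and $\mathrm{frac}(\mu)\le2$.

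If the path exists, it forms a cycle with the twisted edge. This cycle gives a ring that uses each added terminal at most once. All steps take place at the center, so every $y_i$ is a turn, and the required point terminals exist.

Choose $H_0=(a,b)$ in a quadrangle $(a,b,a',b')$, and let $n$ be the private line through $a\wedge b'$. Double the edge from $y_0$ to the terminal $a$. Add a node $o$ at the center, joined to $y_0$ and to the terminals $a'$ and $n$. The shortest paths through $o$ join $a'$ to $a$, $a'$ to $n$, and $b$ to $n$, and saturation gives each the value $1/2$. As in Section 5.3, every optimum has $\theta=3/4$. So $4\mid\mathrm{frac}(\mu)$, and μ is not Eulerian-integral. □
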